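# Controlling Data Access Load under Exchangeable Demand: A Sharp $d/(d-1)$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ data objects stored on $n$ nodes with $d$ copies each, where the demand for an object can be split among its copies. For every exchangeable demand vector and all $2\le d=o(n)$, we determine the best achievable maximal node load, asymptotically and up to a factor $d/(d-1)$. Let $\Lambda_d$ be the largest ratio, over $s$, of the sum of the $s$ largest demands to $n(1-(1-s/n)^d)$. With high probability, any given design has maximal load at least $(1-o(1))\Lambda_d$, while random and block designs have maximal load at most $(d/(d-1)+o(1))\Lambda_d$. For each fixed $d$, no design can guarantee a smaller constant.

These bounds give the required level of redundancy. If $d=n^{o(1)}$ and the utilization is bounded away from one, then a constant number of extra copies per object makes a random design asymptotically as robust as the best design tailored to the demand distribution. For the i.i.d. two-sided sub-gaussian demands studied by Aktaş and Soljanin, with mean below the load threshold, the required replication factor is $\Theta(\sqrt{\log n})$. This closes the gap between their bounds of order $(\log n)^{1/3}$ and $\log n$, and answers their open question in the negative. The main proof uses convexity to reduce all demands to one reference demand, which is served by peeling.

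## I. Introduction

**Motivation:** A storage system must place its data before it knows which objects will be popular. Replication allows it to spread the demand for an object over several nodes, but every copy costs storage. A designer therefore needs to know how many copies keep all node loads below a threshold $m$, and how much is lost by placing them without knowing the demand distribution. We answer both questions for large systems.

**Prior and Related work:** We use the model of Aktaş and Soljanin [1], which extends [2]. For i.i.d. demands under a two-sided sub-gaussian condition, [1] shows that every design needs $d=\Omega((\log n)^{1/3})$. It finds that order $\log n$ is necessary and sufficient for clustering and cyclic designs, and sufficient for block and constrained random designs. It asks whether order $(\log n)^{1/3}$ can suffice.

Expansion is the usual route to guarantees for general demands. It gives large capacity regions in queueing [3], and throughput within a constant factor of total capacity in two-choice caching with a cap on each demand [4]. Shah and de Veciana [5] show that the capacity region of a random placement approaches a symmetric polymatroid when the replication grows suitably with the system. Our Lemma 6, which handles very large $d$, is a routine statement of that kind.

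For fixed $d$ and equal demands, exact thresholds are known from hypergraph orientation [6], [7]. Related methods give the limiting served fraction for fixed heterogeneous load distributions [8]. Where they apply, those results are more precise than ours. They are expressed through fixed-point equations and are not uniform in the demand or in $d$.

The closest recent work is on process flexibility. Sharpening [9], Li, Niu, Wei and Xu [10] prove that random regular graphs need the least degree, to leading order, for a small expected loss under bounded demands. Their guarantee is minimax over that class and allows some demand to go unserved. We serve all demand, allow arbitrary magnitudes, and compare with the optimum for each distribution.

Several of our tools are borrowed.

- Counting uncovered nodes, and reducing to an extreme demand by convexity and symmetry, both appear in [10].
- The inequalities defining $\Lambda_d$ have the form of Border's condition for auctions with $d$ bidders [11].
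- Our reference demand adapts the harmonic degree distribution of Luby et al. [12].
- We serve it by leaf removal [13], analyzed with random labels in the manner of Janson and Luczak [14].
- Removing a small shortfall by small-set expansion is standard; see [7].

**Contributions and Organization:** Our main result, Theorem 3, bounds the maximal load of random and block designs by $(d/(d-1)+o(1))\Lambda_d$ with high probability. The bound is uniform over $2\le d\le n$ and over exchangeable demands. Theorem 1 gives the lower bound $(1-o(1))\Lambda_d$ for every design when $d=o(n)$. Theorem 2 shows that the constant $d/(d-1)$ is best possible for each fixed $d$. Theorems 4 and 5 turn these bounds into statements about the replication factor, some of which appear in Table I.

Sec. II gives the model and Sec. III the performance measures. Sec. IV bounds the maximal load, and Sec. V treats the level of redundancy.

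**Table I.** Replication needed to meet the load threshold $m$ with probability tending to one, for i.i.d. demands with a fixed distribution of mean less than $m$. Necessity holds for all designs, and sufficiency for random designs.

| Demand distribution | Replication factor |
|---|---|
| Bounded | $O(1)$ |
| Two-sided sub-gaussian, as in [1] | $\Theta(\sqrt{\log n})$ |
| Tail $\exp(-(1+o(1))(x/\tau)^\alpha)$ | $(1+o(1))(\tau/m)(\log n)^{1/\alpha}$ |
| Pareto with index $\alpha>1$ | $d/n^{1/\alpha}\to\infty$ |

## II. System Model

### A. Storage and Access Model

As in [1], there are $n$ objects and $n$ nodes. A *design with replication factor $d$* gives each object $i$ a nonempty set $C_i$ of at most $d$ nodes. The demand $\rho_i\ge0$ can be divided arbitrarily over $C_i$. For a set $I$ of objects, let $\operatorname{span}(I)=|\bigcup_{i\in I}C_i|$.

Our lower bounds hold for all designs. Our upper bounds concern the following three.

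- **Independent random design.** The sets $C_i$ are independent uniform $d$-subsets of the nodes. This is the random design analyzed in [1].
- **Balanced random design.** The $nd$ copies are shuffled uniformly and dealt $d$ to a node. Copies of one object that land on the same node count once.
- **Block design.** Here $n=d^2-d+1$, each object has $d$ nodes, each node has $d$ objects, and any two objects share exactly one node. Statements about it refer to the values of $d$ for which it exists.

### B. Offered Load Model

The demand vector $\rho$ is independent of the design and is *exchangeable*: permuting its coordinates does not change its law. The law may depend on $n$ and $d$. This covers i.i.d. demands, and also any fixed popularity profile assigned to the objects in random order. We assume no moment condition unless one is stated.

### C. Note on the Proofs and the Notation

All proofs are in the Appendix. Logarithms are natural, limits are taken as $n\to\infty$, and $y_+=\max\{y,0\}$. For a vector $a$, we write $a(I)=\sum_{i\in I}a_i$, and $a^\pi$ denotes a uniformly random rearrangement of $a$. The sum of the $s$ largest demands is $R_s$.

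## III. Storage Service Performance

### A. Maximal Load and Robustness

By the max-flow min-cut theorem (see [1, Lemma 1]), the smallest maximal node load that a design can achieve is

$$L=\max_{I\neq\emptyset}\frac{\rho(I)}{\operatorname{span}(I)}. \tag{1}$$

The *robustness* of the design at threshold $m>0$ is $\mathcal P=\Pr\{L\le m\}$. For a random design, this probability includes the choice of the design.

### B. Coverage Load

Suppose that each node stores $d$ objects, and that each object is active independently with probability $s/n$. The expected number of nodes storing an active object is then

$$\sigma_d(s)=n\bigl(1-(1-s/n)^d\bigr),\qquad 0\le s\le n.$$

**Definition 1.** The *coverage load* of a demand vector is

$$\Lambda_d=\max_{s\in\{1,\dots,n\}}\frac{R_s}{\sigma_d(s)}. \tag{2}$$

The coverage load does not depend on the design and can be computed by sorting. The function $\sigma_d$ is increasing and concave. With $\beta=ds/n$, it satisfies

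$$\frac{ds}{1+\beta}\le n(1-e^{-\beta})\le\sigma_d(s)\le\min\Bigl\{ds,\ \bigl(1+\tfrac1d\bigr)n(1-e^{-\beta})\Bigr\}. \tag{3}$$

The last bound follows from $\beta^2\le e^\beta-1$ and the inequality

$$(1-p)^k\ge e^{-kp}(1-p^2)^k\ge e^{-kp}(1-kp^2),\qquad 0\le p\le1,\ k\ge1. \tag{4}$$

## IV. Storage with Replication

### A. Limits for Any Design

When $d=o(n)$, no design can do appreciably better than the coverage load.

**Theorem 1.** *For every design with replication factor $d$, every exchangeable demand and every $0<\epsilon\le1$,*

$$\Pr\Bigl\{L<\frac{\Lambda_d}{1+2\epsilon}\Bigr\}\le\frac{6d}{\epsilon^3n}.$$

*Proof.* See Appendix A.

For some demands, every design loses a further factor because its objects must overlap.

**Theorem 2.** *Fix $d\ge2$ and $\eta>0$. There is $p\in(0,1)$ such that, for i.i.d. $\mathrm{Bernoulli}(p)$ demands, every sequence of designs with replication factor $d$ satisfies*

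$$\Pr\Bigl\{L\ge\Bigl(\frac d{d-1}-\eta\Bigr)\Lambda_d\Bigr\}\to1.$$

*Proof.* See Appendix B.

### B. Universal Designs

Our main theorem says that one design can limit its loss to this factor for all demand distributions.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ for which the following holds. For $2\le d\le n$, put*

$$\kappa(n,d)=\frac d{d-1}+C_0\Bigl(\frac{\log d}{d\log n}+n^{-c_0}\Bigr).$$

*Call a design with replication factor $d$ universal if, for every exchangeable demand,*

$$\Pr\{L>\kappa(n,d)\,\Lambda_d\}\le C_0n^{-c_0}.$$

*Then every block design is universal, and each of the two random designs is universal with probability at least $1-C_0n^{-c_0}$.*

*Proof.* See Appendix I, which combines Lemmas 1–6 below.

**Remark 1.** If $d\to\infty$ and $d=o(n)$, these designs have $L=(1+o(1))\Lambda_d$ with high probability, which is optimal by Theorem 1. The intermediate values of $s$ in (2) matter. For demands $\alpha d\times\mathrm{Bernoulli}(\beta/d)$ with fixed $\alpha,\beta>0$, the coverage load tends to $\alpha\beta/(1-e^{-\beta})$. This exceeds both the mean demand $\alpha\beta$ and the peak demand per copy $\alpha$. △

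**Remark 2.** It is observed in [1] that clustering can outperform the random design under highly skewed demand. For $d=o(n)$, Theorems 1 and 3 limit the advantage of any design to a factor $d/(d-1)+o(1)$ in load, with high probability. △

To prove Theorem 3, we test a design on a single demand vector. Define the *shortfall* of a vector $a$ by

$$\Gamma(a)=\max_I\bigl(a(I)-\operatorname{span}(I)\bigr),$$

where $I$ may be empty. This function is nonnegative, convex and nondecreasing. Suppose that each node is granted to at most one of its objects, and that object $i$ receives $X_i$ nodes. Then $X(I)\le\operatorname{span}(I)$ for every $I$, so

$$\Gamma(a)\le\sum_i(a_i-X_i)_+. \tag{5}$$

**Lemma 1.** *Fix a design, a nonnegative vector $w$, and $\theta,\Delta,S,\ell>0$. Suppose that*

1. *$w_1+\dots+w_s\ge\theta\sigma_d(s)$ for $s=1,\dots,n$;*
2. *$\mathbb E\,\Gamma(w^\pi)\le\Delta$;*
3. *$\operatorname{span}(I)\ge\ell|I|$ whenever $\operatorname{span}(I)\le S$.*

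*Then, for every exchangeable demand and every $\epsilon>0$,*

$$\Pr\Bigl\{L>\max\Bigl\{\frac{1+\epsilon}{\theta},\frac d\ell\Bigr\}\Lambda_d\Bigr\}\le\frac{\Delta}{\epsilon S}.$$

*Proof.* See Appendix C.

### C. Block Design

For a block design, we obtain $w$ by ranking the objects at random and granting each node to its first-ranked object.

**Lemma 2.** *For a block design with $d>64$ and every exchangeable demand,*

$$\Pr\{L>\Lambda_d/(1-d^{-1/6})\}\le3d^{-1/6}.$$

*Proof.* See Appendix D.

### D. Random Design

In this subsection, we replace the independent design by the model that sends each of the $nd$ copies to an independent uniform node. Completing each $C_i$ uniformly to a $d$-set recovers the independent design and can only decrease $L$.

The ranking rule is too coarse for small $d$, so we use peeling. A node with only one remaining copy is granted to the owner of that copy. An object that has received enough nodes withdraws its other copies. We need a demand distribution that is light enough for peeling to succeed, yet heavy enough for condition 1 of Lemma 1.

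Let $r=d-1$ and $t_j=\sum_{k=j+1}^r1/k$ for $0\le j\le r$. Define

$$\begin{array}{lll}
\psi(t)=t/d, & h(z)=1-e^{-dz} & \text{(independent model)},\\[2pt]
\psi(t)=1-e^{-t/r}, & h(z)=1-(1-z)^r & \text{(balanced model)}.
\end{array}$$

The *reference demand* $K\in\{0,\dots,r\}$ is given by $\Pr\{K>j\}=\psi(t_j)$. In the independent model, this means $\Pr\{K=k\}=1/(dk)$ for $1\le k\le r$.

Let $\chi:(0,1)\to\{0,\dots,r\}$ be a nonincreasing function that maps a uniform variable to one with the law of $K$. With an independent binomial variable, define

$$g(x)=\Pr\{K>\mathrm{Bin}(r,1-x)\},\qquad 0\le x\le1.$$

**Lemma 3.** *In both models:*

*(a) $g$ is nondecreasing and $1$-Lipschitz, and $g(h(z))\le z$ for $0\le z\le1$;*

*(b) $\int_0^p\chi(u)\,du\ge\frac{d-1}{d}\bigl(1-(1-p)^d\bigr)$ for $0\le p\le1$.*

*Proof.* See Appendix E.

Part (b) supplies the constant $d/(d-1)$. Part (a) prevents peeling from stopping early once the demand is slightly thinned.

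**Lemma 4.** *Let $2\le d\le n^{0.01}$, $\epsilon=n^{-0.05}$, and*

$$w_i=(1-\epsilon)\,n\int_{(i-1)/n}^{i/n}\chi(u)\,du.$$

*In both models, $\mathbb E\,\Gamma(w)\le5n^{0.81}$ for large $n$, where the expectation is over the design.*

*Proof.* See Appendix F.

The last two lemmas are standard expansion estimates.

**Lemma 5.** *Let $2\le d\le n^{0.01}$ and $\gamma=200\log d/\log n$. In both models and for large $n$, with probability at least $1-n^{-0.03}$, every $I$ with $\operatorname{span}(I)\le n^{0.9}$ satisfies $\operatorname{span}(I)\ge(d-1-\gamma)|I|$.*

*Proof.* See Appendix G.

**Lemma 6.** *Let $n^{0.01}<d\le n$. In both models and for large $n$, with probability at least $1-2/n$, every $I$ satisfies $\operatorname{span}(I)\ge(1-2n^{-0.004})\sigma_d(|I|)$.*

*Proof.* See Appendix H.

## V. Level of Redundancy

When $d=n^{o(1)}$, we have $\kappa(n,d)=d/(d-1)+o(1/d)$. This is accurate enough to determine the replication factor up to an additive constant.

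**Theorem 4.** *Fix $0<\delta<1$ and let $d=n^{o(1)}$. Suppose that the demand is exchangeable and that $\Pr\{R_n\le(1-\delta)mn\}\to1$. Let $\mathcal P^*$ be the largest robustness of any design with replication factor $d$. Then both random designs with replication factor $d+\lceil4/\delta\rceil$ have $\mathcal P\ge\mathcal P^*-o(1)$.*

*Proof.* See Appendix J.

For a fixed i.i.d. law, the bounds become explicit.

**Theorem 5.** *Let the demands be i.i.d. with a fixed distribution function $F$ of mean $\mu\in(0,m)$. Let $2\le d\le n$ and fix $0<\eta<1$. Every design has $\mathcal P\le F(md)^n$. Moreover:*

*(a) If $d\to\infty$, the random and block designs have*

$$\mathcal P\ge F\bigl((1-\eta)md\bigr)^n-o(1).$$

*(b) If $d\to\infty$ and all moments of $F$ are finite, they have*

$$\mathcal P\ge F\bigl(m(d-1-\eta)\bigr)^n-o(1).$$

*(c) If $F$ is supported on $[0,b]$, the random designs have $\mathcal P\to1$ for every fixed $d$ with*

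$$\frac d{d-1}\cdot\frac{\mu}{1-(1-\mu/b)^d}<m.$$

*Proof.* See Appendix K.

**Corollary 1.** *In the setting of Theorem 5:*

*(a) Suppose that $e^{b_1t^2}\le\mathbb E\,e^{t\rho_1}\le e^{b_2t^2}$ for all large $t$, where $b_1,b_2>0$. Then there are $c_1,c_2>0$ such that $\mathcal P\to0$ for every design if $d\le c_1\sqrt{\log n}$, and $\mathcal P\to1$ for the random designs if $d\ge c_2\sqrt{\log n}$.*

*(b) Suppose that $-\log(1-F(x))\sim(x/\tau)^\alpha$ as $x\to\infty$, where $\tau,\alpha>0$. Put $d^*=(\tau/m)(\log n)^{1/\alpha}$. Then $\mathcal P\to0$ for every design if $d\le(1-\eta)d^*$, and $\mathcal P\to1$ for the random designs if $d\ge(1+\eta)d^*$.*

*(c) Suppose that $F$ is Pareto with index $\alpha>1$. Then $\mathcal P\to1$ requires $d/n^{1/\alpha}\to\infty$, and this condition suffices for the random designs.*

*Proof.* See Appendix L.

**Remark 3.** The sub-gaussian condition of [1, Theorem 3] asks for the bounds in (a) at every $t>0$. Near $t=0$, this is possible only after centering the demand, which is how the condition is used there. The centered condition implies ours. Thus order $(\log n)^{1/3}$ is insufficient for every design under that hypothesis. △

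## VI. Conclusions

For exchangeable demands and $2\le d=o(n)$, the coverage load determines the optimal maximal load up to a factor $d/(d-1)+o(1)$. Random placement attains this guarantee without knowing the demand distribution. For a fixed unbounded i.i.d. law with mean below the threshold, the required replication is set by the largest demand.

The results are asymptotic, and we have not optimized the error terms. The constant $d/(d-1)$ is sharp relative to $\Lambda_d$. For fixed $d$, we have not determined the exact worst-case ratio between a random design and the best tailored design, which may be smaller.

## Appendix

### A. Proof of Theorem 1

Condition on the sorted demands, and let $s$ attain the maximum in (2). Give the objects independent uniform marks in $(0,1)$, and assign larger demands to smaller marks. By exchangeability, this reproduces the law of $\rho$.

Let $I$ consist of the $s$ objects with the smallest marks. Since $L\ge R_s/\operatorname{span}(I)$, it suffices to bound the probability that $\operatorname{span}(I)>(1+2\epsilon)\sigma_d(s)$. If $s\le\epsilon n/d$, this cannot happen, because (3) gives $\operatorname{span}(I)\le ds\le(1+\epsilon)\sigma_d(s)$.

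Suppose that $s>\epsilon n/d$, so that $\sigma_d(s)\ge\epsilon n/2$. Let $J$ consist of the objects with marks below $p=\min\{1,(1+\epsilon)s/n\}$. By Chebyshev's inequality,

$$\Pr\{I\not\subseteq J\}=\Pr\{|J|<s\}\le\frac2{\epsilon^2s}\le\frac{2d}{\epsilon^3n}.$$

Put $Z=\operatorname{span}(J)$. The nodes store at most $d$ objects on average. Jensen's inequality and the concavity of $\sigma_d$ therefore give

$$\mathbb EZ\le\sigma_d(pn)\le(1+\epsilon)\sigma_d(s).$$

The differences $Z-\operatorname{span}(J\setminus\{i\})$ lie in $[0,d]$ and sum to at most $Z$. The Efron–Stein inequality [15] bounds $\operatorname{Var}Z$ by the expected sum of their squares, so $\operatorname{Var}Z\le d\,\mathbb EZ$. Hence

$$\Pr\{Z>(1+2\epsilon)\sigma_d(s)\}\le\frac{2d}{\epsilon^2\sigma_d(s)}\le\frac{4d}{\epsilon^3n}.$$

Adding the two probabilities proves the theorem. ∎

### B. Proof of Theorem 2

Fix an integer $t\ge2$. Call $I$ *tight* if $1\le|I|\le t$ and $\operatorname{span}(I)\le(d-1+1/t)|I|$. Join two objects when they share a node. A connected set of $t$ objects spans at most $(d-1)t+1$ nodes, so it is tight.

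Take a maximal family of disjoint tight sets, and consider the connected components of the remaining objects. Each component $I$ has fewer than $t$ objects and is not tight. Thus $\operatorname{span}(I)>(1+1/t)|I|$. Different components use disjoint nodes, so at most $nt/(t+1)$ objects remain. The family therefore has at least $n/(t(t+1))$ members.

For fixed $p$, with probability tending to one, some member has all its demands equal to $1$. In that case $L\ge1/(d-1+1/t)$.

Here $R_s=\min\{s,R_n\}$, and $s/\sigma_d(s)$ is nondecreasing. Consequently,

$$\Lambda_d=\frac{R_n}{\sigma_d(R_n)}\to\frac p{1-(1-p)^d}$$

in probability. The limit tends to $1/d$ as $p\to0$. Taking $t$ large and $p$ small completes the proof. ∎

### C. Proof of Lemma 1

Condition on the sorted demand vector $a$, so that $\rho$ has the law of $a^\pi$. The case $a=0$ is trivial. Otherwise, scale so that $\Lambda_d=1$.

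By condition 1, the sum of the $s$ largest entries of $\theta a$ is at most the corresponding sum for $w$, for every $s$. This relation is weak majorization. It implies that $\theta a$ is bounded coordinatewise by a convex combination of rearrangements of $w$ [16, Chs. 2 and 5]. Since $\Gamma$ is convex and nondecreasing,

$$\mathbb E\,\Gamma(\theta\rho)\le\mathbb E\,\Gamma(w^\pi)\le\Delta.$$

By Markov's inequality, $\Gamma(\theta\rho)\le\epsilon S$ except with probability at most $\Delta/(\epsilon S)$. Assume that this bound holds.

If $\operatorname{span}(I)>S$, then

$$\theta\rho(I)\le\operatorname{span}(I)+\epsilon S\le(1+\epsilon)\operatorname{span}(I).$$

If $\operatorname{span}(I)\le S$, then $R_1\le\sigma_d(1)\le d$ and condition 3 give

$$\rho(I)\le d|I|\le(d/\ell)\operatorname{span}(I).$$

The lemma follows from (1). ∎

### D. Proof of Lemma 2

Rank the objects uniformly at random, and grant each node to its first-ranked object. Given that object $i$ has rank $s$, the number $X_i$ of nodes it receives has mean

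$$w_s=d\binom{n-s}{d-1}\Big/\binom{n-1}{d-1}\le d\,e^{-(s-1)/d},$$

where we used $n-1=d(d-1)$. The sum $w_1+\dots+w_s$ is the expected span of the first $s$ objects. It equals $n\bigl(1-\binom{n-s}d/\binom nd\bigr)\ge\sigma_d(s)$, so condition 1 of Lemma 1 holds with $\theta=1$.

The other objects on the $d$ nodes of $i$ form $d$ disjoint sets. Object $i$ receives a node exactly when the $s-1$ earlier objects avoid the corresponding set. These events are pairwise nonpositively correlated, since avoiding one set confines the earlier objects to a smaller ground set. The conditional variance of $X_i$ is therefore at most $w_s$. By (5),

$$\mathbb E\,\Gamma(w^\pi)\le\sum_s\sqrt{w_s}\le\sqrt d\,(1+2d)\le3d^{3/2}.$$

Let $\epsilon=d^{-1/6}<1/2$. A set of $s$ objects spans at least $sd-\binom s2$ nodes. This is at least $(1-\epsilon)ds$ for $s\le\lceil2\epsilon d\rceil$. By monotonicity, larger sets span at least $2\epsilon(1-\epsilon)d^2>\epsilon d^2$ nodes.

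Now apply Lemma 1 with $\Delta=3d^{3/2}$, $S=\epsilon d^2$ and $\ell=(1-\epsilon)d$. ∎

### E. Proof of Lemma 3

**Part (a).** Let $Y\sim\mathrm{Bin}(r,1-x)$ and $Y'\sim\mathrm{Bin}(r-1,1-x)$. For any function $f$,

$$\frac{d}{dx}\mathbb Ef(Y)=r\,\mathbb E[f(Y')-f(Y'+1)]. \tag{6}$$

We have $g(x)=\mathbb E\psi(t_Y)$. The function $\psi$ is increasing, concave and $(1/r)$-Lipschitz on $[0,\infty)$, and $0<t_j-t_{j+1}\le1$. Thus (6) gives $0\le g'\le1$.

For $f(j)=t_j$ and $x<1$, the right side of (6) is $r\,\mathbb E[1/(Y'+1)]=(1-x^r)/(1-x)$. Since $\mathbb Et_Y=0$ at $x=0$,

$$\mathbb Et_Y=\sum_{k=1}^r\frac{x^k}k\le-\log(1-x).$$

Jensen's inequality gives $g(x)\le\psi(-\log(1-x))$. In both models, the right side equals $z$ at $x=h(z)$, for $z<1$. The case $z=1$ is trivial.

**Part (b).** Let $a_l=1-\psi(t_l)$, so that $a_r=1$. We claim that, for integers $0\le j\le r$,

$$\sum_{l=j}^{r-1}a_l\le\frac rd\Bigl(r-j(j/r)^{1/r}\Bigr)=\int_j^r(y/r)^{1/r}\,dy. \tag{7}$$

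In the independent model, $(l+1)a_{l+1}-la_l=a_l+1/d$. Summing over $l$ gives

$$\sum_{l=j}^{r-1}a_l=\frac rd\bigl(r-j(1-t_j/r)\bigr).$$

Consider the numbers $1-1/k$ for $j<k\le r$, together with $j$ ones. These $r$ numbers have product $j/r$ and mean $1-t_j/r$. The arithmetic–geometric mean inequality now proves (7).

In the balanced model, $a_{l+1}=a_le^{1/(r(l+1))}$, and so $(l+1)a_{l+1}-la_l\ge(d/r)a_l$. Summing gives

$$\sum_{l=j}^{r-1}a_l\le\frac rd(r-ja_j).$$

For $j=0$, this is (7). For $j\ge1$, we have $t_j\le\log(r/j)$, so $a_j\ge(j/r)^{1/r}$, and (7) follows again.

By (7),

$$\mathbb E(K-j)_+=\sum_{l=j}^{r-1}(1-a_l)\ge\int_j^r\bigl(1-(y/r)^{1/r}\bigr)dy=\int_0^1\bigl(r(1-u)^r-j\bigr)_+du.$$

For $0<p<1$, take $j=\chi(p)$. Since $\chi$ is nonincreasing,

$$\int_0^p\chi(u)\,du=pj+\mathbb E(K-j)_+\ge\int_0^pr(1-u)^r\,du=\frac rd\bigl(1-(1-p)^d\bigr).$$

The endpoints follow by continuity. ∎

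### F. Proof of Lemma 4

**Integer demands.** Let $K_1,\dots,K_n$ be independent of each other and of the design. With probability $\epsilon$, set $K_i=0$. Otherwise, set $K_i=\chi(U_i)$ with $U_i$ uniform on $((i-1)/n,i/n)$. Then $\mathbb EK_i=w_i$, and

$$\frac1n\sum_i\Pr\{K_i>j\}=(1-\epsilon)\Pr\{K>j\},\qquad j\ge0. \tag{8}$$

By convexity, it suffices to bound $\mathbb E\,\Gamma(K_1,\dots,K_n)$.

**Generating the design while peeling.** Create $N=nd$ slots. In the balanced model, put $d$ slots on each node. In the independent model, put each slot on an independent uniform node. In either case, a uniform bijection between copies and slots produces the required design.

Give all copies and slots independent uniform labels in $(0,1)$, and start with $x=z=1$. Call object $i$ *finished* once it has been granted at least $K_i$ nodes. Repeat the following rules, making all choices in a fixed order that ignores the labels.

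1. If some node has exactly one unmatched slot, match that slot to the unmatched copy with the largest label. Set $x$ to that label, and grant the node to the owner of the copy.
2. Otherwise, if some finished object has an unmatched copy, match that copy to the unmatched slot with the largest label. Set $z$ to that label.
3. If neither rule applies, peeling halts.

After the halt, complete the bijection by matching the remaining slots in a fixed order. Each goes to the unmatched copy with the largest label, and $x$ is updated as before. No further nodes are granted.

Let the *history* consist of the $K_i$, the slot locations, the pairs matched so far and the past values of $x,z$. By induction, given the history, the unmatched labels are independent. They are uniform on $(0,x)$ for copies and uniform on $(0,z)$ for slots. Each new partner is therefore uniform among the available ones. Hence the bijection is uniform, and it is independent of the $K_i$ and the slot locations.

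When $k$ pairs remain, the next step multiplies $xz$ by a factor whose conditional law is that of the maximum of $k$ independent uniforms. This holds whichever rule is used. The successive values of $xz$ thus have the joint law of the decreasing order statistics of $N$ independent uniforms.

From now on, $x,z$ are the values at the halt, and $T$ is the number of unmatched copies at that time. Put $\delta=n^{-0.45}$. The empirical distribution function of $N$ uniforms is everywhere within $\delta$ of the identity, except with probability at most $2e^{-2N\delta^2}$ [17]. Outside this event,

$$T/N\ge xz-\delta. \tag{9}$$

**The state at the halt.** Each node is granted at most once. An unfinished object $i$ has had copies matched only by rule 1. If it has received $X_i$ nodes, it therefore has exactly $X_i$ labels at least $x$, and $d-X_i\ge K_i-X_i$ unmatched copies. By (5),

$$\Gamma(K_1,\dots,K_n)\le T.$$

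For $u\in[0,1]$, define two counts from the original labels.

- $A(u)$ counts the copies with label below $u$ whose owner $i$ has fewer than $K_i$ labels at least $u$.
- $B(u)$ counts the slots with label below $u$ that share a node with another such slot.

Both counts are nondecreasing in $u$. At the halt, every unmatched copy has an unfinished owner, and every unmatched slot shares its node with another unmatched slot. Hence

$$T\le A(x),\qquad T\le B(z). \tag{10}$$

**Concentration.** Fix $u$. By (8), $\mathbb EA(u)=N(1-\epsilon)ug(u)$. The count $A(u)$ is a sum of $n$ independent terms in $[0,d]$. By Hoeffding's inequality [15], it exceeds its mean by more than $\delta N$ with probability at most $e^{-2\delta^2n}$.

In the balanced model, $\mathbb EB(u)=Nuh(u)$. In the independent model, (4) gives

$$\mathbb EB(u)=Nu\bigl(1-(1-u/n)^{N-1}\bigr)\le N\bigl(uh(u)+1/n\bigr).$$

Changing the label and location of one slot changes $B(u)$ by at most $2$. By the bounded differences inequality [15], $B(u)$ exceeds its mean by more than $\delta N$ with probability at most $e^{-\delta^2N/2}$.

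The functions $ug(u)$ and $uh(u)$ are $2$-Lipschitz, because $0\le g'\le1$ and $0\le uh'(u)\le1$. Apply the two tail bounds on a grid of mesh at most $\delta$, and round each $u$ up to the grid. Except with probability $O(ne^{-n^{0.1}})$, inequality (9) holds and, for all $u$,

$$A(u)/N\le(1-\epsilon)ug(u)+3\delta,\qquad B(u)/N\le uh(u)+4\delta. \tag{11}$$

**Conclusion.** Combining (9), (10) and (11) gives

$$z\le(1-\epsilon)g(x)+4\delta/x,\qquad x\le h(z)+5\delta/z.$$

The second inequality and Lemma 3(a) give $g(x)\le z+5\delta/z$. Substituting in the first yields

$$\epsilon z\le\frac{4\delta}x+\frac{5\delta}z\le\frac{9\delta}{xz}.$$

Thus $(xz)^2\le9\delta/\epsilon=9n^{-0.4}$. The event used for (9) also gives $T/N\le xz+\delta$. Therefore

$$T\le N(3n^{-0.2}+\delta)\le4n^{0.81}.$$

Since always $T\le n^2$, the exceptional event adds $o(1)$ to $\mathbb ET$. ∎

### G. Proof of Lemma 5

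Let $s_0=\lceil3n^{0.9}\rceil$, and fix a set $I$ of size $1\le s\le s_0$. For large $n$, we have $ds\le n$. Expose the locations of the $ds$ copies one at a time. Call a copy a *repeat* if its node has already appeared.

After $j$ exposures, the conditional probability of a repeat is at most $j/n$ in the independent model. In the balanced model, it is at most $j(d-1)/(nd-j)\le j/n$.

If $\operatorname{span}(I)<(d-1-\gamma)s$, there are at least $k=\lfloor(1+\gamma)s\rfloor+1$ repeats. Put $q=ed^2s/n$, which is at most $n^{-0.06}$ for large $n$. The probability that some set of size $s$ fails is at most

$$\binom ns\binom{ds}k\Bigl(\frac{ds}n\Bigr)^k\le\Bigl(\frac{en}s\Bigr)^sq^k=(e^2d^2)^sq^{k-s}.$$

Since $k-s\ge\max\{1,\gamma s\}\ge(1+\gamma s)/2$ and $n^{-0.03\gamma}=d^{-6}$, this is at most

$$n^{-0.03}(e^2/d^4)^s\le n^{-0.03}2^{-s}.$$

Summing over $s$, all sets of size at most $s_0$ have the stated span, except with probability at most $n^{-0.03}$.

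For large $n$, we have $\gamma\le(d-1)/2$. By monotonicity, every larger set then spans at least $s_0/2>n^{0.9}$ nodes. ∎

### H. Proof of Lemma 6

Fix a set $I$ of size $s$. The numbers of its copies on the different nodes are multinomial or multivariate hypergeometric. In both cases, the indicators that they are nonzero are negatively associated [18], so the Chernoff bound applies to their sum [19].

This sum is $\operatorname{span}(I)$, and its mean is at least $\nu_s=n(1-e^{-ds/n})$. With $\epsilon=n^{-0.004}$,

$$\Pr\{\operatorname{span}(I)<(1-\epsilon)\nu_s\}\le e^{-\epsilon^2\nu_s/2}.$$

For $s\le\lceil(n/d)\log n\rceil$, (3) gives $\nu_s\ge ds/(2+\log n)$. Since $\epsilon^2d\ge n^{0.002}$, the probability is at most $n^{-2s}$ for large $n$. A union bound over all these sets gives failure probability at most $2/n$.

By monotonicity, every larger set then spans at least $(1-\epsilon)(n-1)$ nodes. Using (3), every $I$ satisfies

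$$\operatorname{span}(I)\ge\frac{(1-\epsilon)(1-1/n)}{1+1/d}\,\sigma_d(|I|)\ge(1-2\epsilon)\sigma_d(|I|).\qquad∎$$

### I. Proof of Theorem 3

Take $c_0=0.004$. Bounded values of $n$ are covered by enlarging $C_0$. Block designs have $d\ge\sqrt n$, so Lemma 2 covers them. Lemma 6 and (1) cover random designs with $d>n^{0.01}$.

Let $d\le n^{0.01}$, and take $w$ and $\epsilon$ from Lemma 4. We check the conditions of Lemma 1.

1. Lemma 3(b) gives the first condition with $\theta=(1-\epsilon)(d-1)/d$.
2. The law of the design is invariant under relabeling the objects. The mean of $\mathbb E_\pi\Gamma(w^\pi)$ over designs is therefore $\mathbb E\,\Gamma(w)\le5n^{0.81}$. By Markov's inequality, the second condition holds with $\Delta=n^{0.83}$, except with probability at most $5n^{-0.02}$.
3. Lemma 5 gives the third condition with $S=n^{0.9}$ and $\ell=d-1-\gamma$, except with probability at most $n^{-0.03}$.

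These conditions involve only the design. For a design that satisfies them, Lemma 1 applies to every exchangeable demand, with failure probability at most $\Delta/(\epsilon S)=n^{-0.02}$. For large $n$ we have $\gamma\le(d-1)/2$, and the resulting factor is

$$\max\Bigl\{\frac{1+\epsilon}{1-\epsilon}\cdot\frac d{d-1},\ \frac d{d-1-\gamma}\Bigr\}\le\frac d{d-1}+5\epsilon+\frac{8\gamma}d.$$

This is at most $\kappa(n,d)$ for a suitable $C_0$. ∎

### J. Proof of Theorem 4

Let $D=d+\lceil4/\delta\rceil$ and $\epsilon=n^{-1/4}$. Apply Theorem 1 to an optimal design with replication factor $d$. With probability at least $\mathcal P^*-o(1)$, we have both $\Lambda_d\le(1+2\epsilon)m$ and $R_n\le(1-\delta)mn$. Assume both, fix $s$, and put $q=1-s/n$.

If $q^d\ge\delta/2$, the concavity of $j\mapsto1-q^j$ gives

$$\sigma_D(s)-\sigma_d(s)=nq^d(1-q^{D-d})\ge q^d\,\frac{D-d}D\,\sigma_D(s)\ge\frac2D\,\sigma_D(s).$$

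If $q^d<\delta/2$, then

$$\frac{R_s}{\sigma_D(s)}\le\frac{(1-\delta)m}{1-\delta/2}\le(1-\delta/2)m\le(1-2/D)m.$$

Together, the two cases give $\Lambda_D\le(1+2\epsilon)(1-2/D)m$. By Theorem 3, outside a further event of probability $o(1)$, the random design has

$$L\le\Bigl(\frac{D-2}{D-1}+o(1/D)\Bigr)m<m.\qquad∎$$

### K. Proof of Theorem 5

The upper bound follows from $L\ge R_1/d$. Below, $o_P(1)$ denotes a quantity that tends to zero in probability.

**Part (a).** Fix $\beta>0$ and split the range of $s$ into three parts.

- For $s\le\beta n/d$, (3) gives $R_s/\sigma_d(s)\le(1+\beta)R_1/d$.
- For $s\ge n/\sqrt d$, we have $\sigma_d(s)\ge n(1-e^{-\sqrt d})$. By the law of large numbers, the ratio is at most $\mu+o_P(1)$.
- For the remaining $s$, we have $\sigma_d(s)\ge n\beta/(1+\beta)$. The ratio is uniformly $o_P(1)$, because the mean is finite and

$$\frac{R_s}n\le d^{-1/4}+\frac1n\sum_i\rho_i\mathbf 1\{\rho_i>d^{1/4}\}.$$

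Hence

$$\Lambda_d\le\max\{(1+\beta)R_1/d,\ \mu+o_P(1)\}. \tag{12}$$

Take $\beta=\eta$. On the event $R_1\le(1-\eta)md$, the first term is at most $(1-\eta^2)m$. Since $\mu<m$ and $\kappa(n,d)\to1$, Theorem 3 proves (a).

**Part (b).** By passing to subsequences, we may assume that $\log d/\log n$ converges. If the limit is positive, the moment assumption gives $F(md/2)^n\to1$. Then (a) gives $\mathcal P\to1$.

Otherwise $d=n^{o(1)}$, and we take $\beta=d^{-2}$. Only the middle range $n/d^3<s<n/\sqrt d$ needs a new estimate. The quantity $M=(n^{-1}\sum_i\rho_i^6)^{1/6}$ is bounded in probability. Hölder's inequality and (3) give

$$\frac{R_s}{\sigma_d(s)}\le Ms\Bigl(\frac ns\Bigr)^{1/6}\Bigl(\frac1{ds}+\frac1n\Bigr)\le M\bigl(d^{-1/2}+d^{-5/12}\bigr).$$

So (12) still holds. On the event $R_1\le m(d-1-\eta)$,

$$\kappa(n,d)(1+\beta)\frac{R_1}d\le m\Bigl(1-\frac\eta{d-1}+o(1/d)\Bigr)<m.$$

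Theorem 3 now proves (b).

**Part (c).** We have $R_s\le\min\{bs,R_n\}$. The ratio of the right side to $\sigma_d(s)$ is largest at the real number $s=R_n/b$. Therefore

$$\Lambda_d\le\frac{R_n}{\sigma_d(R_n/b)}\to\frac\mu{1-(1-\mu/b)^d}$$

in probability, and Theorem 3 applies. ∎

### L. Proof of Corollary 1

Under the hypothesis of (a), the Chernoff bound gives $1-F(x)\le e^{-x^2/(4b_2)}$ for large $x$.

For a lower bound, let $Z=e^{t\rho_1}$. For large $t$, we have $\mathbb EZ/2\ge e^{b_1t^2/2}$. The Paley–Zygmund inequality gives

$$1-F(b_1t/2)\ge\Pr\{Z>\mathbb EZ/2\}\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac14e^{-4b_2t^2}.$$

Thus $-\log(1-F(x))=\Theta(x^2)$.

For any sequence $x_n$, we have $F(x_n)^n\to1$ exactly when $n(1-F(x_n))\to0$. We also have $F(x_n)^n\to0$ when $n(1-F(x_n))\to\infty$. Substitute each of the three tails into the upper bound $\mathcal P\le F(md)^n$ and into Theorem 5(a), with the parameter $\eta$ of that theorem chosen sufficiently small. This gives (a), (b) and (c). ∎
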